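\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ave}{\mathrm{ave}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}

\title{\bf Randomized Gossip Algorithm with\\ State-Dependent Communication Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study asynchronous midpoint gossip on a connected network whose channel succeeds with the same fixed probability in both directions. In addition, each message may be discarded with probability at most $\eps$, in a way that can depend on the states and on the whole history. Let $R$ be the ratio between the largest and the smallest influence that a node can then have on the expected consensus value. We prove that $R\geq 1+\eps\Lambda$, and that $R\leq 1/(1-\eps\Lambda)$ if $\eps\Lambda<1$. Here $\Lambda$ is the largest expected total motion caused by a unit input when nothing is discarded. On every connected graph with $n$ nodes, suitable meeting probabilities bring $\Lambda$ within a factor $O(\log n)$ of the diameter, while others bring it arbitrarily close to its maximum $n-1$. For binary inputs we find the exact worst case of the expected consensus value over all meeting probabilities, and it does not depend on the graph. If the discards ignore the history, $\Lambda$ is replaced, up to logarithmic factors, by the length of electrical flows. The two cases can be far apart. For every $\delta>0$ there are trees, with very unequal but inverse-polynomial meeting probabilities, on which state-dependent discards with $\eps=1/(2n)$ cause a constant bias, whereas all state-independent discards with $\eps=n^{-\delta}$ cause a vanishing one.
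\end{abstract}

\section{Introduction}
Sensor networks, peer-to-peer systems and groups of people often combine their information through a long series of meetings in pairs. The standard model is the gossip algorithm, in which two randomly chosen nodes move to the midpoint of their states \cite{boyd}. If only one of the two moves, the network average changes. Such events are usually assumed to be independent of the states, and they then cancel in expectation as long as the two directions are equally reliable. This independence is easily lost. A person may be slightly more willing to believe good news than bad news, and a jammer may listen before deciding which packet to destroy. This paper determines how much of such selectivity the gossip algorithm tolerates.

Our starting point is the work of Shi, Johansson and Johansson \cite{shi}, who separated the selection of a pair from the success of its two messages. They showed that the average is preserved when the two directions are perfectly dependent, and that it is preserved in expectation when they are independent and equally reliable. They also read a failed message as missing trust, but their failures are independent of the states. For such exogenous randomness much is known about convergence \cite{tahbaz,touri} and about the error of the limit \cite{fagnani,frasca,gerencser}. The error can be removed by keeping extra variables for each link \cite{vaidya}. Here we study the basic algorithm, which has one variable per node.

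A second line of work asks how asymmetry shifts the expected limit. For independent and identically distributed updates, this is a question about the stationary distribution of the mean matrix. Acemoglu, Ozdaglar and ParandehGheibi \cite{daron} bounded the shift by the weight of the one-sided meetings divided by the spectral gap. O'Cinneide \cite{ocinneide} showed that small relative changes of size $\eps$ in the rates cause relative changes of order at most $n\eps$ in the stationary distribution. Localized perturbations were studied in \cite{como}, and controlled random walks in \cite{azar}. When the failures react to the states, the expected state no longer follows a product of mean matrices. Convergence can still be proved under balance conditions \cite{hendrickx,langbort}, but those results do not say which networks keep the limit close to the average. Gossip with corrupted messages, a different kind of fault, was studied on the complete graph in \cite{haeupler}.

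In this paper the channel has equal and constant success probabilities in the two directions, and each message can also be discarded with conditional probability at most $\eps$. We show that the worst relative bias of the expected limit vanishes along a sequence of networks if and only if $\eps\Lambda\to0$. The number $\Lambda$ is the total motion of the unperturbed algorithm, a relative of Chazelle's kinetic energy \cite{chazelle}. We find the range of $\Lambda$ over the meeting probabilities on any given graph, exactly at the upper end and up to a logarithm at the lower end. In the worst case the graph gives no protection at all: with suitable meeting probabilities a star is as vulnerable as a path. For bounded inputs we prove that the absolute bias is at most of order $\eps$ times the square root of the relaxation time, which is sharp up to a constant on vertex- and edge-transitive networks. Finally, we find the threshold for state-independent discards and show that it can be larger by a factor $n^{1-o(1)}$. Thus no analysis of mean matrices, even one that covers all admissible time-varying sequences, certifies the tolerance to state-dependent failures.

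Section 2 collects preliminaries and Section 3 defines the model. State-dependent and state-independent failures are treated in Sections 4 and 5. Section 6 concludes.

\section{Preliminaries}
Throughout, $C$ and $c$ denote positive absolute constants, $e_u$ is a unit vector and $\one$ is the all-ones vector. Inequalities between vectors are componentwise. For $x\in\mathbb{R}^n$ we write $x_\ave=\one^Tx/n$ and $Q(x)=\|x-x_\ave\one\|_2^2$.

\subsection{Weighted Graphs}
Let $\G=(\mathcal{V},\mathcal{E})$ be a connected undirected graph on $n\geq2$ nodes, with edge weights $w_{ij}>0$ whose sum is at most one. Put $d_i=\sum_jw_{ij}$ and $d_{\max}=\max_id_i\leq 1$. The Laplacian is the symmetric matrix $L$ with $x^TLx=\sum_{\{i,j\}\in\mathcal{E}}w_{ij}(x_i-x_j)^2$. Its smallest positive eigenvalue is $\lambda$, so that $x^TLx\geq\lambda Q(x)$. We set
$$\kappa=\sqrt{d_{\max}/\lambda}.$$
For a regular graph with equal weights, $\kappa^2$ is the relaxation time of the continuous-time simple random walk.

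\subsection{Electrical Flows}
If $Ly=e_u-e_v$, then $w_{ij}(y_i-y_j)$ is the unit electrical flow from $u$ to $v$, and $\sum_{\{i,j\}}w_{ij}|y_i-y_j|$ is the mean length of its paths; see, e.g., \cite{schild}. The \emph{electrical length} $\ell$ is the maximum of this sum over $u,v$. It is at least $\diam(\G)$, with equality on a tree for any weights. Every vector $Lx$ is a nonnegative combination of vectors $e_u-e_v$ with total coefficient $\|Lx\|_1/2$. Hence
\begin{equation}\label{flow}
\sum_{\{i,j\}}w_{ij}|x_i-x_j|\leq\frac{\ell}{2}\,\|Lx\|_1,\qquad x\in\mathbb{R}^n.
\end{equation}

\subsection{Sublinear Functions}
We call $V:\mathbb{R}^n\to\mathbb{R}$ an \emph{upper sum} if it is nondecreasing, positively homogeneous and subadditive, and $V(x+t\one)=V(x)+nt$ for all real $t$. Such a function is $n$-Lipschitz in the maximum norm. Put $\alpha=\max_uV(e_u)$ and $\beta=\min_u\{-V(-e_u)\}$. Subadditivity gives $-V(-z)\leq V(y+z)-V(y)\leq V(z)$, and therefore
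\begin{equation}\label{incr}
\beta\|z\|_1\leq V(y+z)-V(y)\leq\alpha\|z\|_1\qquad\mbox{for all $y$ and all $z\geq0$.}
\end{equation}

\section{Problem Definition}
\subsection{Node Pair Selection Process}
We use the asynchronous model of \cite{boyd,shi} with a stochastic matrix $A=[a_{ij}]$. Only unordered pairs will matter.

\begin{defn}
In each slot $k=0,1,\dots$, independently of the past, the pair $\{i,j\}$ with $i\neq j$ is selected with probability $w_{ij}=(a_{ij}+a_{ji})/n$. With the remaining probability the slot is idle.
\end{defn}

The pairs with $w_{ij}>0$ form the graph $\G$. A \emph{network} is a graph together with its meeting probabilities $w$. The following assumption holds throughout.

\medskip
\noindent{\bf A1.} \emph{(Connectivity)} The graph $\G$ is connected.
\medskip

Any positive weights on $\G$ with $d_{\max}\leq2/n$ arise in this way: take $a_{ij}=nw_{ij}/2$ and put the rest of each row on the diagonal.

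\subsection{Node Communication Process}
Fix $P\in(0,1]$ and $\eps\in(0,1)$, and write $q=1-\eps$.

\begin{defn}
After $\{i,j\}$ is selected, discard indicators $D_i,D_j\in\{0,1\}$ are chosen. Then channel indicators $B_i,B_j\in\{0,1\}$ are drawn, independently of everything so far, from a fixed joint law with $\E B_i=\E B_j=P$. Node $i$ updates by
$$
x_i(k+1)=\begin{cases}\frac12\big(x_i(k)+x_j(k)\big),&\mbox{if $B_i=1$ and $D_i=0$,}\\ x_i(k),&\mbox{otherwise,}\end{cases}
$$
and node $j$ does likewise. All other nodes keep their states.
\end{defn}

The channel may be perfectly dependent, independent, or correlated in any other way. The process without discards is called \emph{nominal}, and its expectation is written $\E^0$. We write $x^+$ for the state one slot after $x$. Then $\E^0x^+=Wx$, where $W=I-\frac P2L$.

\begin{remark}
If $B_i=B_j$ and $D_i=D_j$ in every slot, the average is preserved exactly, whatever the discards depend on. All bias below comes from one-sided updates.
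\end{remark}

\subsection{Problem}
In all processes considered, the states converge almost surely to a common limit $\xi$ (Lemma \ref{cons}). The \emph{influence} of node $u$ is the value of $n\E\xi$ when $x(0)=e_u$. In the nominal process every influence is one.

\begin{defn}
For a class of discard processes, let $\alpha$ and $\beta$ be the supremum and the infimum of the influence over all nodes and all processes in the class. The \emph{distortion} is $R=\alpha/\beta$. The \emph{absolute bias} $b$ is the supremum of $|\E\xi-x_\ave|$ over the class and over all initial states $x\in[0,1]^n$.
\end{defn}

For the two classes studied here, we will see that $\beta x_\ave\leq\E\xi\leq\alpha x_\ave$ for every initial state $x\geq0$, where $\beta\leq1\leq\alpha$. So $R$ is close to one exactly when the average of all nonnegative data is computed with small relative bias.

For $F\subseteq\mathcal{E}$ let $g_F(x)=P\sum_{\{i,j\}\in F}w_{ij}|x_i-x_j|$, and put $g=g_{\mathcal{E}}$.

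\begin{defn}
The \emph{total motion} from the initial state $x$ is
$$
M(x)=\E^0\sum_{k\geq0}\|x(k+1)-x(k)\|_1=\sum_{k\geq0}\E^0g\big(x(k)\big).
$$
The total motion of the network is $\Lambda=\max_uM(e_u)$.
\end{defn}

Multiplying all $w_{ij}$ by a constant changes only the number of idle slots, and so it does not change $M$.

\section{Averaging under State-Dependent Failures}
In this section $R$ and $b$ refer to the class of all processes satisfying the following assumption.

\medskip
\noindent{\bf A2.} \emph{(State-Dependent Failures)} Given the past and the selected pair, each of $D_i$ and $D_j$ equals one with probability at most $\eps$.
\medskip

The first result gives the threshold on every network.

\begin{thm}\label{threshold}
Under A1 and A2, $R\geq1+\eps\Lambda$. If $\eps\Lambda<1$, then
$$1+\eps\Lambda\leq R\leq\frac1{1-\eps\Lambda}.$$
In particular, along any sequence of networks and values of $\eps$, $R\to1$ if and only if $\eps\Lambda\to0$, and $R\to\infty$ if $\eps\Lambda\to\infty$.
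\end{thm}

Next we find the exact worst case. Let $s_p=1+q+\dots+q^{p-1}$, with $s_0=0$, and let $x_{[1]}\geq\dots\geq x_{[n]}$ be the sorted entries of $x$.

\begin{thm}\label{worst}
(i) Under A1 and A2, $\E\xi\leq s_n^{-1}\sum_{p=1}^nq^{p-1}x_{[p]}$ for every initial state $x$, and $R\leq q^{-(n-1)}$.

(ii) For every connected graph $\G$ and every $\delta>0$, there are meeting probabilities on $\G$ and a discard rule satisfying A2 such that, for every $S\subseteq\mathcal{V}$, the initial state $\one_S$ gives
$$\E\xi\geq\frac{s_{|S|}}{s_n}-\delta=\frac{1-(1-\eps)^{|S|}}{1-(1-\eps)^n}-\delta.$$
Hence the supremum of $R$ over the meeting probabilities on $\G$ is $q^{-(n-1)}$.
\end{thm}

\begin{remark}
In part (ii), any set of $3/\eps$ or more nodes that holds the value one pulls the expected consensus above $0.95-\delta$, however many nodes hold zero and whatever the graph is. The meeting probabilities in this construction are extremely unequal. Theorem \ref{gap} gives an example with explicit ones.
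\end{remark}

The following theorem locates $\Lambda$.

\begin{thm}\label{range}
Under A1,
$$\max\{\diam(\G),\ \log_2n-1\}\leq\Lambda\leq\min\{n-1,\ C\kappa\log n\}.$$
Moreover, as $w$ ranges over the meeting probabilities on any fixed connected graph $\G$,
$$\inf_w\Lambda\leq C\,\diam(\G)\log n,\qquad\sup_w\Lambda=n-1.$$
\end{thm}

For the absolute bias no logarithm is needed.

\begin{thm}\label{sqrt}
Under A1 and A2, $b\leq4\eps\kappa$. If $\G$ is vertex-transitive and edge-transitive and all weights are equal, then $b\geq c\min\{1,\eps\kappa\}$. This lower bound is attained by discard probabilities that depend only on the directed link.
\end{thm}

\begin{remark}
With equal weights, $b$ therefore vanishes on a torus of fixed dimension $p$ if and only if $\eps n^{1/p}\to0$, and on the hypercube if and only if $\eps\sqrt{\log n}\to0$. On regular expanders with equal weights, $\Lambda$ has order $\log n$.
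\end{remark}

\subsection{Key Lemmas}
\begin{lem}\label{cons}
Under A1 and A2, the expectation of $\max_ix_i(k)-\min_ix_i(k)$ decays geometrically, and the states converge almost surely to a common limit.
\end{lem}
{\it Proof.} The maximum never increases and the minimum never decreases. At a given time let them be $H$ and $h$. Take a spanning tree rooted at a node with state $H$, and list its edges so that parents are reached before children. With conditional probability at least $(qP\min w_{ij})^{n-1}$, the next $n-1$ slots select these edges in order and the child updates each time. On this event, after $t$ of these slots, every node reached has state at least $h+2^{-t}(H-h)$. So the spread shrinks by the factor $1-2^{-(n-1)}$. Both claims follow. \hfill$\square$

\medskip
In the \emph{optimistic process}, each node of the selected pair is flagged independently with probability $\eps$, and a flagged node discards the message if it would lower its state. This process satisfies A2. Let $V(x)$ be its value of $n\E\xi$ from the initial state $x$.

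\begin{lem}\label{opt}
The function $V$ is an upper sum. Over all processes satisfying A2, the largest value of $n\E\xi$ is $V(x)$ and the smallest is $-V(-x)$.
\end{lem}
{\it Proof.} A flagged receiver $i$ moves to $\max\{x_i,(x_i+x_j)/2\}$. So, for fixed pairs, channel indicators and flags, each coordinate of one step is nondecreasing, positively homogeneous and subadditive, and commutes with adding constants. These properties pass to compositions, limits and expectations. Thus $V$ is an upper sum. By the Markov property, $V(x(k))$ is a martingale for the optimistic process.

Consider any process satisfying A2, and a selected pair with $x_i\geq x_j$. Let $y^0$ and $y^1$ be the next states when $D_j=0$ and $D_i=0$ or $1$, respectively. Then
\begin{equation}\label{y}
y^1-y^0=\tfrac12B_i(x_i-x_j)\,e_i\geq0,\qquad x^+\leq y^{D_i}.
\end{equation}
The channel is independent of $D_i$. Given the past and the pair, the expectation of $V(x^+)$ is therefore at most $q\,\E V(y^0)+\eps\,\E V(y^1)$, which is its value in the optimistic process. Hence $V(x(k))$ is a bounded supermartingale with limit $n\xi$, and $n\E\xi\leq V(x)$. Replacing $x$ by $-x$ gives the smallest value. \hfill$\square$

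\medskip
Thus the numbers $\alpha,\beta$ of Section 3.3 are those of Section 2.3 for this $V$, and (\ref{incr}) gives $\beta x_\ave\leq\E\xi\leq\alpha x_\ave$ for $x\geq0$.

\begin{lem}\label{nominal}
The nominal process has the following properties.
\begin{itemize}
\item[(i)] $M$ is a finite seminorm that vanishes on constants. It satisfies $M(x)\leq\Lambda\|x\|_1$ and $M(x)=g(x)+\E^0M(x^+)$.
\item[(ii)] Suppose $|f_i-f_j|\leq1$ on the edges in $F$ and $f_i=f_j$ on all other edges. From the initial state $x$, we have $\sum_k\E^0g_F(x(k))\geq2|f^T(x-x_\ave\one)|$.
\item[(iii)] Let $N=\lceil2\log(4n)/(P\lambda)\rceil$. From the initial state $e_u$, we have $\E^0\|x(N)-x(N)_\ave\one\|_1\leq1/2$.
\end{itemize}
\end{lem}
{\it Proof.} Part (i) follows from Lemma \ref{cons}, the linearity of the nominal updates and the Markov property. For (ii), the expected change of $f^Tx$ in one slot is $-\frac P2f^TLx$, whose absolute value is at most $g_F(x)/2$. Also $\E^0x(k)\to x_\ave\one$. For (iii), a direct computation gives, for every real $t$,
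\begin{equation}\label{energy}
\E^0\|x^+-t\one\|_2^2=\|x-t\one\|_2^2-\tfrac P2\,x^TLx.
\end{equation}
Taking $t=x_\ave$ yields $\E^0Q(x^+)\leq(1-P\lambda/2)Q(x)$. So $\E^0Q(x(N))\leq1/(4n)$, and the Cauchy--Schwarz inequality finishes the proof. \hfill$\square$

\medskip
The last lemma uses entropy as a Lyapunov function, as was done for symmetric averaging in \cite{aldous}. Let $d=(d_1,\dots,d_n)^T$.

\begin{lem}\label{entropy}
With $N$ as in Lemma \ref{nominal},
$$\log_2n-1\leq\Lambda\leq\Big(8\log n\cdot\max_uP\sum_{k<N}d^TW^ke_u\Big)^{1/2}.$$
\end{lem}
{\it Proof.} Start the nominal process from $e_u$. Let $\varphi(t)=t\log(nt)-t+1/n\geq0$ and $H(x)=\sum_i\varphi(x_i)$, so that $H(e_u)=\log n$. The expected decrease of $H$ in one slot is $P\sum w_{ij}J(x_i,x_j)$, where $J(y,z)=\varphi(y)+\varphi(z)-2\varphi(\frac{y+z}2)$. This is $y+z$ times the relative entropy of $(y,z)/(y+z)$ with respect to $(\frac12,\frac12)$. Pinsker's inequality and convexity give
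$$\frac{(y-z)^2}{2(y+z)}\leq J(y,z)\leq|y-z|\log2,$$
where the left side is read as zero if $y=z=0$.

By the first inequality and Cauchy--Schwarz,
$$\sum_{k<N}\E^0g(x(k))\leq(2\log n)^{1/2}\Big(P\sum_{k<N}\E^0\sum_{\{i,j\}}w_{ij}\big(x_i(k)+x_j(k)\big)\Big)^{1/2}.$$
The inner expectation is $d^TW^ke_u$. The slots from $N$ on contribute $\E^0M(x(N))\leq\Lambda/2$, by Lemma \ref{nominal}. Maximizing over $u$ proves the upper bound.

By the second inequality, $M(e_u)\log2\geq\log n-\E^0[n\xi\log(n\xi)]$. The sum $\one^Tx(k)$ is a martingale with initial value one. Its conditional variance in a slot is at most $\frac P2x^TLx$, so (\ref{energy}) with $t=0$ gives $\E^0(n\xi)^2\leq2$. Jensen's inequality, under the law with density $n\xi$, then gives $\E^0[n\xi\log(n\xi)]\leq\log2$. \hfill$\square$

\subsection{Proofs}
\subsubsection{Proof of Theorem \ref{threshold}}
The idea is to evaluate the optimistic value $V$ along the nominal process. With the notation of (\ref{y}), the martingale property of $V$ gives
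$$V(x)-\E^0V(x^+)=\eps\sum_{\{i,j\}}w_{ij}\,\E\big[V(y^1)-V(y^0)\big].$$
By (\ref{incr}) and (\ref{y}), the right side lies between $\eps\beta g(x)/2$ and $\eps\alpha g(x)/2$. We sum this along the nominal process. Since $\E^0V(x(k))\to n\E^0\xi=\one^Tx$, we get
\begin{equation}\label{main}
\tfrac12\eps\beta M(x)\leq V(x)-\one^Tx\leq\tfrac12\eps\alpha M(x),\qquad x\in\mathbb{R}^n.
\end{equation}
The upper bound, applied to all $\pm e_u$, shows that $\alpha-1$ and $1-\beta$ are at most $\eps\alpha\Lambda/2$. The lower bound, applied to $\pm e_u$ for a node with $M(e_u)=\Lambda$, shows that both are at least $\eps\beta\Lambda/2$. Adding the two gives $\eps\beta\Lambda\leq\alpha-\beta\leq\eps\alpha\Lambda$, which is the theorem. \hfill$\square$

\subsubsection{Proof of Theorem \ref{worst}}
(Upper bound.) We use $\Phi(x)=\sum_pq^{p-1}x_{[p]}$, a potential of the kind used by Hendrickx and Tsitsiklis \cite{hendrickx} for cut-balanced flows. After a shift we may assume $x\geq0$. Then $\Phi(x)=\int_0^\infty s_{\nu(t)}\,dt$, where $\nu(t)$ is the number of entries larger than $t$.

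Let the selected pair have $x_i>x_j$ and midpoint $z$. An update of $j$ raises $\nu$ by one on $[x_j,z)$, where $\nu\geq\nu(z)$. It increases $\Phi$ by at most $q^{\nu(z)}(x_i-x_j)/2$. An update of $i$ lowers $\nu$ by one on $[z,x_i)$, where $\nu\leq\nu(z)$. It decreases $\Phi$ by at least $q^{\nu(z)-1}(x_i-x_j)/2$. The intervals are disjoint, so the two effects add. The first update has probability at most $P$, and the second at least $qP$. Thus $\Phi(x(k))$ is a bounded supermartingale, and $s_n\E\xi\leq\Phi(x)$. The states $\pm e_u$ give $\alpha\leq n/s_n$ and $\beta\geq nq^{n-1}/s_n$. This proves (i).

\medskip
\noindent(Attainment.) We use the optimistic process and build a spanning tree of $\G$ one leaf at a time. The claim is that a subtree with $p$ nodes has weights for which the expected limit $U_p$ satisfies $U_p(\one_S)\approx s_{|S|}/s_p$ for all $S$, with an error as small as we wish. This is trivial for $p=1$. A common rescaling of the weights does not affect $U_p$, so we may keep them as small as needed.

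Attach a new node to the node $a$ by an edge of weight $\eta$. Let $U^\eta(x,y)$ be the expected limit when the old nodes start from $x$ and the new node from $y$. These functions are $1$-Lipschitz in the maximum norm and vanish at the origin. Along a sequence $\eta\to0$ they therefore converge locally uniformly to some $U$.

Let $\mathcal{S}$ be the expectation operator of one meeting on the new edge. Until this edge is first selected, the old nodes run their own process, whose limit we call $\xi_p$. If $p>1$, the number of meetings they complete is independent of what happens in those meetings, and it tends to infinity in probability as $\eta\to0$. The Markov property gives $U(x,y)=\E(\mathcal{S}U)(\xi_p\one,y)$. Taking $x$ constant, we conclude that
\begin{equation}\label{limit}
U(t\one,y)=(\mathcal{S}U)(t\one,y),\qquad U(x,y)=\E\,U(\xi_p\one,y).
\end{equation}
The function $U$ is positively homogeneous and commutes with adding constants. So there are $\theta^+,\theta^-$ such that $U(t\one,y)=t+\theta^\pm(y-t)$, where the sign is that of $y-t$. The second identity in (\ref{limit}) now gives
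\begin{equation}\label{rec}
U(x,y)=\begin{cases}(1-\theta^+)U_p(x)+\theta^+y,&y\geq\max_ix_i,\\(1-\theta^-)U_p(x)+\theta^-y,&y\leq\min_ix_i.\end{cases}
\end{equation}

Put $a^+=U_p(e_a)$ and $a^-=-U_p(-e_a)=1-U_p(\one-e_a)$. In a meeting on the new edge from the state $(0,1)$, node $a$ moves to $1/2$ with probability $P$, and the new node moves to $1/2$ with probability $qP$. Every outcome falls under the first case of (\ref{rec}). The first identity in (\ref{limit}) thus gives $(1-\theta^+)a^+=q\theta^+$. In the same way, the state $(0,-1)$ gives $(1-\theta^-)qa^-=\theta^-$. Hence
$$\theta^+=\frac{a^+}{a^++q},\qquad\theta^-=\frac{qa^-}{1+qa^-}.$$
At the target values $a^+=1/s_p$ and $a^-=q^{p-1}/s_p$, we get $\theta^+=1/s_{p+1}$ and $\theta^-=q^p/s_{p+1}$. With $U_p(\one_S)=s_{|S|}/s_p$, formula (\ref{rec}) then yields
$$U(\one_S,1)=\frac{s_{|S|+1}}{s_{p+1}},\qquad U(\one_S,0)=\frac{s_{|S|}}{s_{p+1}}.$$
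These expressions are continuous in the finitely many values $U_p(\one_S)$, so the induction is complete.

Finally, give the other edges of $\G$ a weight $\eta$. As $\eta\to0$, the tree process is arbitrarily close to its limit before any of them is used, with probability tending to one. The final consensus lies between the extreme states at that time, so the expected limits change by arbitrarily little. The sets with $|S|=1$ and $|S|=n-1$ give the claim about $R$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{range}}
Let $u,v$ be at distance $\diam(\G)$, and let $f$ be the distance from $u$. One of $f_u,f_v$ differs from $f_\ave$ by at least $\diam(\G)/2$. Lemma \ref{nominal}(ii) gives $\Lambda\geq\diam(\G)$. Lemma \ref{entropy} gives $\Lambda\geq\log_2n-1$. It also gives $\Lambda\leq C\kappa\log n$, since $d^TW^ke_u\leq d_{\max}$ and $PN\leq C\lambda^{-1}\log n$.

By Theorem \ref{threshold}, $(1-1/R)/\eps\leq\Lambda\leq(R-1)/\eps$. Theorem \ref{worst} therefore gives
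$$\frac{1-q^{n-1}}\eps\leq\sup_w\Lambda\leq\frac{q^{-(n-1)}-1}\eps.$$
Since $\Lambda$ does not depend on $\eps$, letting $\eps\to0$ shows that $\sup_w\Lambda=n-1$.

It remains to bound the infimum. Let $f$ now solve $Lf=d-d_\ave\one$. Since $PL=2(I-W)$,
\begin{equation}\label{act}
P\sum_{k<N}d^TW^ke_u=PNd_\ave+2f^T(I-W^N)e_u\leq C\,\frac{d_\ave}\lambda\log n+2\big(\max_if_i-\min_if_i\big).
\end{equation}
Take a breadth-first spanning tree, of depth $\Delta\leq\diam(\G)$. Give each tree edge $e$ the weight $\omega n_e$, where $n_e$ is the number of nodes below $e$ and $\omega>0$ is small. Weights of this type were used for fast mixing in \cite{zanetti}. Applying Cauchy--Schwarz along the paths to the root gives
$$Q(x)\leq\sum_i(x_i-x_{\rm root})^2\leq\frac\Delta\omega\,x^TLx,$$
so $\lambda\geq\omega/\Delta$.

Every node lies below at most $\Delta$ edges. Hence $d_\ave\leq2\omega\Delta$, and the sum of $d_i$ over the nodes below $e$ is at most $2\omega n_e\Delta$. Summing $Lf=d-d_\ave\one$ over these nodes shows that $f$ changes by at most $2\Delta$ across $e$. So the right side of (\ref{act}) is at most $C\Delta^2\log n$. It is continuous in the weights, so such a bound persists when the other edges of $\G$ receive small positive weights. Lemma \ref{entropy} gives $\Lambda\leq C\Delta\log n$. \hfill$\square$

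\subsubsection{Proof of Theorem \ref{sqrt}}
(Upper bound.) We may assume $\eps\kappa\leq1/4$, since $b\leq1$. Consider the optimistic process. If $x_i\geq x_j$, cancelling the update of $i$ raises $\|x^+-x_\ave\one\|_2^2$ by at most $|x_i-x_\ave|(x_i-x_j)$. By (\ref{energy}) and Cauchy--Schwarz,
$$\E Q(x^+)-Q(x)\leq-\tfrac P2x^TLx+\eps P\sqrt{d_{\max}Q(x)\,x^TLx}\leq-\tfrac P4x^TLx.$$
Also $g(x)\leq P(nd_{\max}x^TLx/2)^{1/2}$. For $Q(x)>0$, concavity of the square root gives
$$\E\sqrt{Q(x^+)}-\sqrt{Q(x)}\leq-\tfrac P8\sqrt{\lambda\,x^TLx}\leq-\frac{g(x)}{4\kappa\sqrt{2n}}.$$
Hence $\sum_k\E g(x(k))\leq4\kappa\sqrt{2nQ(x)}$. The sum of the states has drift $\eps g/2$. Applying this to $x$ and $-x$ and using Lemma \ref{opt}, we find for every process satisfying A2 that
\begin{equation}\label{rms}
|\E\xi-x_\ave|\leq3\eps\kappa\sqrt{Q(x)/n}.
\end{equation}
This proves the upper bound.

\medskip
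\noindent(Lower bound.) The class in A2 grows with $\eps$, so we may assume $\eps\kappa\leq1/72$. In this part $\langle x,y\rangle=x^Ty/n$, and $\|\cdot\|$ is the associated norm. For an eigenvector $f$ of $L$ with eigenvalue $\lambda$, put $\gamma_i=\sum_jw_{ij}\max\{f_i-f_j,0\}$. By Cauchy--Schwarz, $\|\gamma\|\leq\sqrt{\lambda d_{\max}}\,\|f\|$.

Choose $f$ as an isotropic Gaussian vector in this eigenspace. By vertex-transitivity it can be scaled so that each $f_i$ has variance one. By edge-transitivity, $f_i-f_j$ then has variance $2\lambda/d_{\max}$ on each edge. So $Y=\langle\one,\gamma\rangle/\sqrt{\lambda d_{\max}}$ satisfies $\E Y=\pi^{-1/2}$ and $\E Y^2\leq1$. It follows that $\Pp(Y\geq1/4)\geq(\pi^{-1/2}-1/4)^2>1/12$. By Markov's inequality, $\frac1n\sum_if_i^4>36$ has probability at most $1/12$. We can thus fix $f$ with $Y\geq1/4$ and $\frac1n\sum_if_i^4\leq36$. In particular $\|f\|\leq3$.

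Let $i$ discard messages from $j$ with probability $\eps$ if $f_j<f_i$, and never otherwise. The updates are now independent and identically distributed, so $\E\xi=\langle h,x\rangle$ for a left fixed vector $h$ of their mean matrix. By (\ref{rms}), $\|h-\one\|\leq3\eps\kappa$. The mean matrix maps $f$ to $f+\frac P2(\eps\gamma-\lambda f)$. Since $f$ is orthogonal to $\one$,
$$\langle h-\one,f\rangle=\frac\eps\lambda\langle h,\gamma\rangle\geq\eps\kappa\Big(\frac14-9\eps\kappa\Big)\geq\frac{\eps\kappa}8.$$
Let $\tilde f$ be $f$ truncated to $[-288,288]$. The fourth-moment bound gives $\|f-\tilde f\|\leq1/48$, so $\langle h-\one,\tilde f\rangle\geq\eps\kappa/16$. The initial state $\frac12\one+\tilde f/576\in[0,1]^n$ therefore has bias at least $c\eps\kappa$. \hfill$\square$

\section{Averaging under State-Independent Failures}
We now remove the feedback. The discard probabilities may still vary over links and over time, and they may be chosen with knowledge of the initial state.

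\medskip
\noindent{\bf A3.} \emph{(State-Independent Failures)} Given the past and the pair $\{i,j\}$ selected in slot $k$, the probability that $D_i=1$ is a deterministic number $\eps_{ij}(k)\in[0,\eps]$.
\medskip

Under A3 the expected state follows a product of mean matrices. Let $\bar R$ and $\bar b$ be the distortion and the absolute bias of this class. The total motion of the mean dynamics is
$$\bar M(x)=\sum_{k\geq0}g(W^kx),\qquad\bar\Lambda=\max_u\bar M(e_u).$$
Since $g$ is convex, $\bar\Lambda\leq\Lambda$.

\begin{thm}\label{oblivious}
Under A1 and A3, $\bar R\geq1+\eps\bar\Lambda$ and $\bar b\leq\bar R-1$. If $\eps\bar\Lambda<1$, then $\bar R\leq1/(1-\eps\bar\Lambda)$. Moreover,
$$\ell\leq\bar\Lambda\leq C\,\ell\,\log n\,\log\frac{2n}{P\lambda}.$$
\end{thm}

The last theorem shows that $\Lambda$ can be almost maximal while $\bar\Lambda$ is small.

\begin{thm}\label{gap}
Let $r\geq1$, let $m\geq2$ be even, and put $n=m^r$. There is a tree on $n$ nodes, with degrees at most $2r$ and meeting probabilities at least $n^{-6r}$, such that
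$$\Lambda\geq n-2,\qquad\bar\Lambda\leq C_P\,r^2m\log^2n,$$
where $C_P$ depends only on $P$. On this tree, state-dependent failures with $\eps=1/(2n)$ have absolute bias $b\geq1/64$.
\end{thm}

\begin{remark}
Fix $P$, $\delta>0$ and $r>1/\delta$, and let $m\to\infty$. The meeting probabilities are then inverse-polynomial in $n$. By Theorem \ref{oblivious}, all state-independent failures with $\eps=n^{-\delta}$ have vanishing bias, although state-dependent failures with $\eps=1/(2n)$ do not. For $m=2$ we have $\bar\Lambda=O(\log^4n)$, with meeting probabilities at least $n^{-O(\log n)}$.
\end{remark}

\begin{remark}
The gap has a simple cause. In the mean dynamics a rarely used link carries a steady trickle, which passes a fast cluster without disturbing it. In the random process the same link delivers isolated lumps. Each lump spreads through the whole cluster, and the optimistic rule gains a little on every move that it makes.
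\end{remark}

\subsection{Key Lemma}
The following estimate is a finite-dimensional form of Stein's interpolation argument for symmetric Markov semigroups \cite{stein}.

\begin{lem}\label{analytic}
For all $k\geq1$ and all $u$, $\|(W^{k+1}-W^k)e_u\|_1\leq4(1+\log n)/k$.
\end{lem}
{\it Proof.} The matrix $W$ is symmetric and stochastic, and $\|I-W\|_{1\to1}=Pd_{\max}\leq1$. Its spectrum thus lies in $[0,1]$. Fix $\sigma\in\{-1,1\}^n$. The function $\psi(z)=\sigma^TW^ze_u$ is analytic for $\mathrm{Re}\,z>0$, where $|\psi|\leq\sqrt n$.

For $0<t<1$, the coefficients of the binomial series of $(I-(I-W))^t$ have absolute sum two. Hence $|\psi|\leq2$ on the positive real axis. The three-lines theorem, applied in each quadrant in the variable $\log z$, gives $|\psi(z)|\leq2n^{|\arg z|/\pi}$.

On the circle of radius $t/(1+\log n)$ around $t>0$, we have $|\arg z|\leq\frac\pi2(1+\log n)^{-1}$, so $|\psi|\leq2\sqrt e<4$. Cauchy's estimate gives $|\psi'(t)|\leq4(1+\log n)/t$. Integrate over $[k,k+1]$ and maximize over $\sigma$. \hfill$\square$

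\subsection{Proofs}
\subsubsection{Proof of Theorem \ref{oblivious}}
Define
$$(Tx)_i=x_i+\frac P2\sum_jw_{ij}\max\{x_j-x_i,\ q(x_j-x_i)\}.$$
This is the coordinatewise maximum of the admissible mean matrices applied to $x$, and these matrices are stochastic. So $T$ is nondecreasing, positively homogeneous and subadditive, and commutes with adding constants. Under A3, induction gives $\E x(k)\leq T^kx$, and a suitable deterministic choice of the $\eps_{ij}(k)$ gives equality. By Lemma \ref{cons}, the limit $\bar V(x)=\lim_k\one^TT^kx$ exists. It is an upper sum, and it is the largest value of $n\E\xi$ under A3. The smallest value is $-\bar V(-x)$.

Let $\bar\alpha,\bar\beta$ be the constants of $\bar V$ from Section 2.3. For $x\geq0$ we have $\bar\beta x_\ave\leq\E\xi\leq\bar\alpha x_\ave$, which gives $\bar b\leq\bar R-1$. Next, $\bar V(x)=\bar V(Tx)$, and the vector $Tx-Wx$ is nonnegative with sum $\eps g(x)/2$. By (\ref{incr}),
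$$\tfrac12\eps\bar\beta g(x)\leq\bar V(x)-\bar V(Wx)\leq\tfrac12\eps\bar\alpha g(x).$$
Summing along $W^kx$ gives (\ref{main}) with a bar on $V$, $M$, $\alpha$ and $\beta$. The bounds on $\bar R$ follow as in the proof of Theorem \ref{threshold}.

The vector $y=\frac P2\sum_kW^k(e_u-e_v)$ solves $Ly=e_u-e_v$. Therefore
$$\sum_{\{i,j\}}w_{ij}|y_i-y_j|\leq\tfrac12\big(\bar M(e_u)+\bar M(e_v)\big),$$
which shows $\ell\leq\bar\Lambda$.

Conversely, (\ref{flow}) gives $g(x)\leq\ell\|(I-W)x\|_1$. By Lemma \ref{nominal}(iii) and Jensen's inequality, $\|W^Ne_u-\one/n\|_1\leq1/2$. Since $\bar M$ is a seminorm vanishing on constants, $\bar M(W^Ne_u)\leq\bar\Lambda/2$. Lemma \ref{analytic} now yields
$$\bar\Lambda\leq\ell\Big(1+4(1+\log n)\sum_{k=1}^{N-1}\frac1k\Big)+\frac{\bar\Lambda}2.$$
The upper bound follows from the value of $N$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{gap}}
Let $\mathcal{T}_0$ be a single node, which is its root. For $j=1,\dots,r$, form $\mathcal{T}_j$ from $m$ copies of $\mathcal{T}_{j-1}$ by joining their roots in a path, with edges of weight $w_j=n^{-6j}$. The root of $\mathcal{T}_j$ is the root of the first copy. The tree $\mathcal{T}_r$ has $n$ nodes, degrees at most $2r$ and diameter at most $2rm$. Cauchy--Schwarz along paths gives $\lambda\geq w_r/n^2$. Since $\ell$ equals the diameter, Theorem \ref{oblivious} gives the bound on $\bar\Lambda$.

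Let $\mu_j$ be the total motion in $\mathcal{T}_j$ from a unit input at the root, so $\mu_0=0$. In $\mathcal{T}_j$, call the $m-1$ new edges slow and all others fast. For an initial state $x$, split $M(x)=M_{\rm slow}+M_{\rm fast}$ according to the edge on which the motion occurs. Let $M'(x)$ be the sum of the total motions of the $m$ copies, each run in isolation. It is a seminorm, and $M'(z)=\mu_{j-1}\|z\|_1$ when $z$ is supported on the roots of the copies.

We follow $M'$ along the nominal process on $\mathcal{T}_j$. By Lemma \ref{nominal}(i), the fast edges contribute $-g_{\rm fast}(x)$ to its drift. A meeting on a slow edge adds a vector $z$ supported on the roots, and
$$M'(x+z)-M'(x)\geq\mu_{j-1}\|z\|_1-2M'(x).$$
A nonzero $z$ occurs in a slot with probability at most $2Pmw_j$. Hence
$$\E^0M'(x^+)-M'(x)\geq-g_{\rm fast}(x)+\mu_{j-1}g_{\rm slow}(x)-4Pmw_jM'(x).$$
For $j=1$ we have $M'=0$. For $j\geq2$, subtract from each copy the state of its root and use the bound $\Lambda\leq n-1$ of Theorem \ref{range} in that copy. This gives
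$$M'(x)\leq n^2\sum_{\{u,v\}\ {\rm fast}}|x_u-x_v|\leq\frac{n^2}{Pw_{j-1}}\,g_{\rm fast}(x).$$
In both cases $4Pmw_jM'(x)\leq\eta g_{\rm fast}(x)$, with $\eta=4n^{-3}$. We sum the drift over all slots and use $\E^0M'(x(k))\to0$. This gives $(1+\eta)M_{\rm fast}\geq M'(x)+\mu_{j-1}M_{\rm slow}$, and so
\begin{equation}\label{level}
(1+\eta)M(x)\geq M'(x)+(1+\mu_{j-1})M_{\rm slow}.
\end{equation}

Apply Lemma \ref{nominal}(ii) with $f$ equal to the index of the copy. For a unit input at the root it gives $M_{\rm slow}\geq m-1$. Then (\ref{level}) implies $(1+\eta)(1+\mu_j)\geq m(1+\mu_{j-1})$, and hence $1+\mu_j\geq m^j(1+\eta)^{-j}$. Since $4r\leq n^2$, we have $(1+\eta)^{-r}\geq1-1/n$. Therefore $\Lambda\geq\mu_r\geq n-2$.

Finally, let $x$ be the indicator of the first $m/2$ copies in $\mathcal{T}_r$. Lemma \ref{nominal}(ii) gives $M_{\rm slow}\geq nm/4$. By (\ref{level}),
$$M(x)\geq m^{r-1}(1+\eta)^{-r}\,\frac{nm}4\geq\frac{n^2}8.$$
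For $\eps=1/(2n)$ we have $\eps\Lambda\leq1/2$, so $R\leq2$ and $\beta\geq1/2$. By (\ref{main}), the optimistic process satisfies
$$\E\xi-x_\ave\geq\frac{\eps\beta M(x)}{2n}\geq\frac1{64}.$$
This completes the proof. \hfill$\square$

\section{Conclusions}
We have determined how much selective discarding the midpoint gossip algorithm tolerates, over a channel with equal and constant success probabilities in the two directions. The table compares the two kinds of failure.

\begin{center}
\begin{tabular}{lcc}
\hline
&State-dependent (A2)&State-independent (A3)\\
\hline
Distortion tends to one iff&$\eps\Lambda\to0$&$\eps\bar\Lambda\to0$\\
Relevant total motion&of the random process&of the mean dynamics\\
Its size on a tree&from $\diam$ to $n-1$&$\diam$, up to logarithms of $n$ and $1/(P\lambda)$\\
Its size in Theorem \ref{gap}&at least $n-2$&$O(r^2n^{1/r}\log^2n)$\\
\hline
\end{tabular}
\end{center}

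\begin{itemize}
\item The tolerance $1/\Lambda$ depends on the meeting probabilities as well as on the graph. On any connected graph, a good choice makes it at least of order $1/(\diam(\G)\log n)$, and a bad choice brings it down to about $1/n$.
\item On vertex- and edge-transitive networks with equal weights, feedback changes the worst absolute bias by at most a constant factor. With unequal meeting probabilities it can change the threshold by a factor $n^{1-o(1)}$.
\end{itemize}

Three questions remain open. The first is the exact order of $\inf_w\Lambda$, which we have located only within a factor $\log n$. The second is the threshold for the absolute bias on a general network, since Theorem \ref{threshold} concerns the relative bias. The third is how large $\Lambda/\bar\Lambda$ can be when all edges are equally likely.

\end{document}
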